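\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\atom}{\textsc{Atom}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{On the Minimum Number of Simple Regions That Determine the 9-Intersection Relations of a Bounded Plane Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Topological relations between complex spatial objects can be computed from relations between simple regions (closed topological disks). Li associated with each bounded semi-algebraic plane region a set of simple regions, its \emph{atoms}, and proved that they determine its 9-intersection relations and that none of them can be deleted. This paper compares the atoms with all other finite families of simple regions. We call such a family a \emph{basis} of a region $A$ if the relations of its members with a simple region $d$ always determine the 9-intersection relation of $A$ with $d$.

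We characterize all bases of every nonempty bounded regular closed set in the plane. A basis exists iff the boundary of the region is a finite graph, and the relation between two such regions is determined by the relations between any two of their bases. For these regions, which include the bounded semi-algebraic ones, we prove that the minimum size of a basis is exactly $m+\lambda$. Here $m$ is the number of faces and holes, and $\lambda$ is an explicit diameter-like parameter of the block tree of the boundary. It follows that the atom set is in general not a smallest basis. We determine exactly when it is, and show that it is larger by a factor of at most $4/3$, which is sharp.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Qualitative spatial reasoning describes spatial configurations by a small number of relations instead of coordinates. Its standard topological models are the 9-intersection model \cite{EH} and RCC8 \cite{RCC}, which agree on \emph{simple regions}, the homeomorphic copies of a closed disk. Geographic objects usually have several pieces, holes and islands. This has led to models for regions with holes \cite{ECF}, composite regions \cite{CDC} and complex regions \cite{SB}, and to the problem of reducing relations between such regions to relations between simple ones.

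McKenney, Praing and Schneider \cite{MPS} studied this reduction for simple regions with holes. The strongest result known to us is due to Li \cite{Li}, who attached to every bounded semi-algebraic region $A$ a finite set $\atom(A)$ of simple regions. Li proved that the RCC8 relations between the atoms of two regions determine their 9-intersection relation, and that this fails if an atom is deleted. The second statement compares $\atom(A)$ only with its own subsets. It does not say which other families work, whether a smaller one exists, or for which regions a finite family exists at all.

This paper answers the three questions for bounded plane regions. We call a finite family of simple regions a \emph{basis} of $A$ if its relations with any simple region $d$ determine the 9-intersection relation between $A$ and $d$. Theorem~\ref{thm:char} characterizes the bases of an arbitrary bounded region. In particular, a basis exists iff $\partial A$ is a finite graph. Theorem~\ref{thm:suff} shows that any two bases determine the relation between their regions. Both of Li's theorems follow by taking the atoms as the basis.

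Our main result, Theorem~\ref{thm:min}, gives the minimum size $\mu(A)$ of a basis whenever $\partial A$ is a finite graph:
\[
\mu(A)=m+\lambda(A),\qquad\text{whereas}\qquad |\atom(A)|=m+h .
\]
Here $m$ is the number of faces and holes, and $h$ is the number of \emph{branched} blocks of $\partial A$, \emph{i.e.} blocks that are not Jordan curves. The number $\lambda(A)\le h$ is read off from a tree formed by the blocks and from the points where blocks touch. When no two branched blocks touch, it is the largest number of them on one path of the tree.

As an example, the region $C=\{(x,y): x^2+y^2\le 1\le x^2+4y^2\}$ has four atoms: two crescents, an ellipse and the unit disk. Let $C_k$ be the union of $k$ disjoint translates of $C$ along the $x$-axis. It has $4k$ atoms, none of which can be deleted. Now remove the $k$ open unit disks from a large rectangle and cut the remainder along the $x$-axis. The two resulting simple regions can replace all $k$ disks. This gives a basis of size $3k+2$, which is the minimum for $k\ge2$.

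Section~2 fixes the terminology, and Section~3 introduces the block tree. Section~4 characterizes bases, and Section~5 computes their minimum size. Section~6 compares the results with the atom model and other work, and Section~7 concludes. The point-set argument needed for regions with wild boundaries is in the appendix.

\section{Backgrounds}

This section collects the classical results that we use and defines bases.

\subsection{Basic Topological Notions}

We work in the sphere $\Sp=\mathbb R^2\cup\{\infty\}$, and write $X^\circ$, $\overline X$, $\partial X$ and $X^e=\Sp\setminus\overline X$ for the interior, closure, boundary and exterior of $X$. A \emph{domain} is a nonempty connected open set. A \emph{disk} is the closure of a component of the complement of a Jordan curve. For a disk $D$, the other disk with the same boundary is $D^*=\Sp\setminus D^\circ$. By the Schoenflies theorem, every Jordan curve in the plane is mapped onto a circle by a homeomorphism of the plane. A Jordan curve contained in a disk $D$ bounds a disk contained in $D$, because it misses the connected set $D^e$.

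We use the following theorems; see \cite[\S\S57, 61]{Kur}.
\begin{itemize}
\item (Janiszewski) Let $X,Y\subseteq\Sp$ be closed sets with at most one common point. Two points outside $X\cup Y$ that are separated by neither $X$ nor $Y$ are not separated by $X\cup Y$.
\item (Brouwer, Torhorst) Let $K\subseteq \Sp$ be a continuum with more than one point, and $W$ a component of $\Sp\setminus K$. Then $\partial W$ is connected. If $K$ is locally connected, so is $\overline W$. If in addition $K$ has no cut point, then $\partial W$ is a Jordan curve.
\end{itemize}
The second item is needed only in the appendix.

\subsection{Regions and Their Bases}

A \emph{region} will always be a nonempty bounded set $A\subset\mathbb R^2$ with $A=\overline{A^\circ}$. A \emph{simple region} is a disk that does not contain $\infty$. A \emph{component of $A$} is a connected component of $\Sp\setminus\partial A$. Its \emph{type} is interior or exterior, according as it lies in $A^\circ$ or in $A^e$. The closures of the bounded components are the \emph{faces} and \emph{holes} of $A$, and $m$ denotes their total number.

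The set $\partial A$ is nowhere dense and lies in the closures of both $A^\circ$ and $A^e$. Hence a domain either misses $\partial A$ and lies in one component, or meets $\partial A$ and components of both types.

The \emph{9-intersection relation} $M(A,A')$ records which of $A^\circ,\partial A,A^e$ meet which of $A'^\circ,\partial A',A'^e$. By the last observation, for simple regions $o,d$ it is determined by five facts: whether $\partial o$ meets $\partial d$, and which of $o^\circ,o^e$ meet which of $d^\circ,d^e$.

\begin{definition}\label{def:basis}
A finite family $\F$ of simple regions is a \emph{basis} of $A$ if, for all simple regions $d,d'$,
\[
M(o,d)=M(o,d')\ \text{ for all } o\in\F\quad\Longrightarrow\quad M(A,d)=M(A,d').
\]
We write $\mu(A)$ for the minimum size of a basis of $A$.
\end{definition}

This is the property with respect to which the atoms are proved necessary in \cite[Section~4.2]{Li}. The members of $\F$ need not be semi-algebraic, and their boundaries need not lie in $\partial A$.

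The \emph{curves} of $\F$ are the sets $\partial o$, and its \emph{sides} are the disks $o$ and $o^*$, for $o\in\F$. We write $\Sigma(X)$ for the set of sides that meet $X$. An open set meets a side iff it meets the interior of that side.

\section{Tame Regions}

In this section we describe the regions that will turn out to have a basis.

\begin{definition}
A region $A$ is \emph{tame} if $\partial A$ is a finite graph, \emph{i.e.} a union of finitely many arcs that meet only at endpoints.
\end{definition}

For a tame region, $\Sp$ has a triangulation in which $\partial A$ is a subcomplex \cite[Chapter~10]{Moise}. A semi-algebraic region is tame, and the triangulation can then be chosen semi-algebraic \cite[Chapter~5]{BPR}. The term piecewise linear (PL) refers to this triangulation.

Let $A$ be tame. Each edge of $\partial A$ lies between components of different types, and so lies on a cycle. Thus $\partial A$ is the union of its \emph{blocks}, its maximal 2-connected subgraphs. We recall two facts from \cite[Chapters~3 and~4]{Diestel}. First, the incidence graph between blocks and vertices is a forest. In particular two blocks share at most one point, and the blocks can be listed so that each meets the union of its predecessors in at most one point. Janiszewski's theorem therefore gives:
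\begin{itemize}
\item[(J)] If $X_1,\dots,X_k$ are closed subsets of distinct blocks, then two points outside their union that are separated by no $X_i$ are not separated by the union.
\end{itemize}
Second, for a block $B$, the closure of each component of $\Sp\setminus B$ is a disk bounded by a cycle of $B$. We call these disks the \emph{cells} of $B$, and also cells of $A$, and write $f(B)$ for their number.

Let $D$ be a cell of $B$. For every other block $B'$ the set $B\setminus B'$ is connected. So no block separates two points of $D^\circ$ that are sufficiently close to non-vertex points of $\partial D$. By (J), all such points lie in one component $c(D)\subseteq D^\circ$ of $A$.

\begin{definition}
The \emph{block tree} $T$ of $A$ has the blocks and the components of $A$ as its nodes. Its edges are the cells: a cell $D$ of $B$ joins $B$ to $c(D)$. We write $V_D$ for the set of nodes other than $B$ that are subsets of $D$.
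\end{definition}

\begin{proposition}\label{prop:tree}
Let $A$ be tame.
\begin{itemize}
\item[(1)] $T$ is a tree. Deleting the edge $D$ splits it into $V_D$, which contains $c(D)$, and its complement.
\item[(2)] The cells $D$ with $c(D)=c$ are the complements of the components of $\Sp\setminus\overline c$. The union of their boundaries is $\partial c$.
\item[(3)] For $p\in\partial A$, the cells $D$ with $p\in\partial D$ are the edges of a subtree $T_p$. The blocks in $T_p$ are those that contain $p$.
\end{itemize}
\end{proposition}
\begin{proof}
(1) Any two components are joined by a path in $\Sp$ that avoids the vertices and crosses finitely many edges, so $T$ is connected. Let $D$ be a cell of $B$. For a node $x\ne B$, the set $x\setminus B$ is nonempty and connected, so $x$ lies in exactly one cell of $B$. Adjacent nodes other than $B$ lie in the same cell, since the closure of the component contains an edge of the block. Hence $D$ is the only edge between $V_D$ and its complement.

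(2) The set $\partial c$ is a union of edges, each of which lies on a cell $D$ with $c(D)=c$. For such a cell, $\partial D\subseteq\partial c$ and $\overline c\subseteq D$, so $D^e$ is a component of $\Sp\setminus\overline c$. Conversely, the boundary of a component $H$ of $\Sp\setminus\overline c$ is an infinite subset of $\partial c$. It contains a non-vertex point of some such $\partial D$, and then $H$ meets $D^e$.

(3) A small circuit around $p$ passes alternately through components and blocks. It gives a closed walk in $T$ whose edges are exactly the stated cells.
\end{proof}

Li's atoms \cite[Definition~6]{Li} are the simple regions bounded by the curves $\partial H$, where $c$ is a component of $A$ and $H$ is a component of $\Sp\setminus\overline c$. By (2), \emph{the curves of $\atom(A)$ are the boundaries of the cells}. We use this description for all tame regions. Call a block \emph{simple} if it is a Jordan curve and \emph{branched} otherwise, and let $h$ be the number of branched blocks.

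\begin{proposition}\label{prop:count}
For a tame region, $m=\sum_B(f(B)-1)$, $|\atom(A)|=m+h$, and $h\le m/3$.
\end{proposition}
\begin{proof}
The tree $T$ has $\sum_B f(B)$ edges, and its nodes are the blocks and the $m+1$ components. This gives the first identity. A simple block has two cells and gives one atom. The cells of a branched block have distinct boundaries and give $f(B)$ atoms. This gives the second identity. Finally, every edge of $B$ lies on a cell with $c(D)$ interior and on a cell with $c(D)$ exterior. If there is only one cell of either kind, then $B$ is its boundary. So a branched block is adjacent in $T$ to at least two components of each type, and $f(B)\ge4$.
\end{proof}

\section{Local Characterization of the 9-Intersection Relations by Bases}

We say that $\F$ \emph{lines} a disk $D$ if $\partial D$ is covered by the curves of $\F$ contained in $D$, or equivalently by the sides contained in $D$. A Jordan curve \emph{serves} $D$ if it is contained in $D$ and meets $\partial D$ in an infinite set. If $\F$ lines $D$, then its curves that serve $D$ already cover $\partial D$, because their union is closed and omits at most finitely many points of $\partial D$.

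\begin{theorem}\label{thm:char}
Let $A$ be any region. A finite family $\F$ of simple regions is a basis of $A$ iff the following three conditions hold.
\begin{itemize}
\item[(B1)] $A$ is tame.
\item[(B2)] $\F$ lines every cell of $A$.
\item[(B3)] $\Sigma(U)\ne\Sigma(U')$ for all domains $U\subseteq A^\circ$ and $U'\subseteq A^e$.
\end{itemize}
\end{theorem}

The two directions are proved in Sections~4.1 and~4.2. Condition (B3) does not follow from the others, since both cells of a round disk can be lined by simple regions inside a thin annulus. For the families that we construct, it comes from the next lemma.

\begin{lemma}\label{lem:B3}
Let $A$ be tame. Suppose that, in each block, all cells but at most one are sides of $\F$. Then (B3) holds.
\end{lemma}
\begin{proof}
By (J), domains in different components lie in the interiors of different cells of some block. One of these two cells is a side, and it meets exactly one of the domains.
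\end{proof}

In particular, $\atom(A)$ satisfies (B1)--(B3) for every tame $A$.

\subsection{The Sufficiency Theorem}

\begin{theorem}\label{thm:suff}
Let $(A,\F)$ and $(A',\F')$ satisfy (B1)--(B3). Then $M(A,A')$ can be computed from the matrix $(M(o,o'))_{o\in\F,\,o'\in\F'}$. The rule uses only finite combinatorial data about each pair separately. It is unchanged if the two pairs are moved by two unrelated homeomorphisms of the plane.
\end{theorem}

For each side $s'$ of $\F'$, the matrix tells us the sets $\Sigma(s')$ and $\Sigma(s'^\circ)$ of sides of $\F$. We first show what such sets reveal.

\begin{lemma}\label{lem:read}
\begin{itemize}
\item[(1)] For a cell $D$ of $A$, a connected set $X$ meets $\partial D$ iff $\Sigma(X)$ contains a side inside $D$ and a side inside $D^*$.
\item[(2)] For a domain $U$, the set $\Sigma(U)$ determines whether $U$ meets just one component of $A$. If so, it determines the type of that component. If not, it determines which components $U$ meets.
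\end{itemize}
\end{lemma}
\begin{proof}
(1) A connected set that meets $D$ and $D^*$ meets $\partial D$. Conversely, every point of $\partial D$ is also on the boundary of another cell of the same block. That cell lies in $D^*$, and both cells are lined.

(2) By (1) we know which cell boundaries $U$ meets. If there are none, $U$ lies in one component, whose type is determined by (B3). Otherwise $U$ meets a component $c$ iff it meets $\partial c$, and Proposition~\ref{prop:tree}(2) applies.
\end{proof}

We now go through the nine intersections.

\begin{lemma}\label{lem:bb}
The matrix determines whether $\partial A$ meets $\partial A'$.
\end{lemma}
\begin{proof}
For a cell $D$ of $A$, Lemma~\ref{lem:read}(1) tells us which sides of $\F'$ meet $\partial D$. The same lemma for $(A',\F')$, with $X=\partial D$, then tells us which cell boundaries of $A'$ meet $\partial D$.
\end{proof}

Take an edge of $\partial A'$, and let $D_1,D_2$ be the two cells of its block that contain it, in either order. A \emph{hinge} consists of sides $s_1\subseteq D_1$ and $s_2\subseteq D_2$ of $\F'$ and an open subarc $\alpha$ of the edge with $\alpha\subseteq\partial s_1\cap\partial s_2$. When finitely many closed sets cover an interval, one of them contains a subinterval. So by (B2), every open subarc of the edge contains the arc of a hinge.

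The arc $\alpha$ is relatively open in $\partial A'$, $\partial s_1$ and $\partial s_2$. Each of its points therefore has a neighbourhood $O$ that $\alpha$ cuts into two open half-disks $O_1,O_2$ with
\begin{equation}\label{eq:half}
O_i\subseteq s_i^\circ\cap c(D_i)\qquad(i=1,2).
\end{equation}
Hence $s_1^\circ\cup\alpha\cup s_2^\circ$ is a domain in which $s_1^\circ\cup s_2^\circ$ is dense.

\begin{lemma}\label{lem:ob}
For $X\in\{A^\circ,A^e\}$, the matrix determines whether $X$ meets $\partial A'$.
\end{lemma}
\begin{proof}
A component $c$ of $A$ meets $\partial A'$ iff it meets both $s_1^\circ$ and $s_2^\circ$ for some hinge. Indeed, the arcs of hinges are dense in $\partial A'$, and a connected set meeting $D_1^\circ$ and $D_2^\circ$ meets their block.

Fix a hinge, and let $\mathcal C_i$ be the set of components of $A$ that meet $s_i^\circ$. The domain $U=s_1^\circ\cup\alpha\cup s_2^\circ$ meets exactly the members of $\mathcal C_1\cup\mathcal C_2$, and $\Sigma(U)=\Sigma(s_1^\circ)\cup\Sigma(s_2^\circ)$. So Lemma~\ref{lem:read}(2) applies to $\mathcal C_1$, $\mathcal C_2$ and $\mathcal C_1\cup\mathcal C_2$, and in particular gives their sizes. We must decide whether $\mathcal C_1\cap\mathcal C_2$ has a member of the type of $X$. If neither $\mathcal C_i$ is a singleton, both are known. If, say, $\mathcal C_1=\{c\}$, then the type of $c$ is known, and $c\in\mathcal C_2$ iff $|\mathcal C_1\cup\mathcal C_2|=|\mathcal C_2|$.
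\end{proof}

\begin{lemma}\label{lem:oo}
For $X\in\{A^\circ,A^e\}$ and $X'\in\{A'^\circ,A'^e\}$, the matrix determines whether $X$ meets $X'$.
\end{lemma}
\begin{proof}
If $X$ meets $\partial A'$ or $X'$ meets $\partial A$, then $X$ meets $X'$. Lemma~\ref{lem:ob} and its symmetric version detect this, so assume that neither happens. We claim that $X$ meets $X'$ iff there are a cell $D$ of $A$ with $c(D)\subseteq X$ and a hinge with $c(D_1)\subseteq X'$ such that
\begin{itemize}
\item $s_1^\circ$ meets a side of $\F$ inside $D$ but none inside $D^*$, and
\item $s_2^\circ$ meets a side of $\F$ inside $D^*$ but none inside $D$.
\end{itemize}
If these hold, then $s_1\subseteq D$ and $s_2\subseteq D^*$ by Lemma~\ref{lem:read}(1). So $\alpha\subseteq\partial D$, and $c(D)$ meets the neighbourhood $O$ in \eqref{eq:half}. As $c(D)$ misses $s_2$, it meets $O_1\subseteq X'$.

Conversely, suppose that a component $c\subseteq X$ meets a component $c'\subseteq X'$. Neither meets the boundary of the other, so $c=c'$. By Proposition~\ref{prop:tree}(2), a cell $D$ of $A$ with $c(D)=c$ is also a cell of $A'$ with component $c'$. Take a hinge with $D_1=D$. Then $s_1\subseteq D$ and $s_2\subseteq D^*$, which gives the two negative conditions. The set $O$ meets the interior of a side of $\F$ inside $D$ and of one inside $D^*$. It does so in $O_1$ and $O_2$ respectively, which gives the two positive conditions.
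\end{proof}

Lemmas~\ref{lem:bb}--\ref{lem:oo} and symmetry cover all nine intersections. For each pair, they use only the block tree with its types, the lists of sides inside each $D$ and $D^*$, the list of sets $\Sigma(U)$ for domains $U$ in the interior, and the triples $(D_1,s_1,s_2)$ that occur in hinges. These data are finite and invariant under homeomorphisms. This proves Theorem~\ref{thm:suff}.

For a simple region $d$, the pair $(d,\{d\})$ satisfies (B1)--(B3), and all such pairs are equivalent under homeomorphisms of the plane. So Theorem~\ref{thm:suff} gives the `if' part of Theorem~\ref{thm:char}.

\subsection{The Necessity of the Three Conditions}

In this subsection $A$ is an arbitrary region and $\F$ is a basis of $A$.

\begin{lemma}\label{lem:thin}
If $U,U'$ are domains with $\Sigma(U)=\Sigma(U')$, then they meet the same sets among $A^\circ,\partial A,A^e$.
\end{lemma}
\begin{proof}
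Let $z\in U\setminus\{\infty\}$. Choose a finite set $Z\subset U\setminus\{\infty\}$ containing $z$ and an interior point of each side in $\Sigma(U)$. Choose a finite set $Y$, disjoint from $Z$, containing $\infty$ and an interior point of every side. The plane domain $U\setminus Y$ contains a polygonal simple region $d$ with $Z\subset d^\circ$.

The set $d^\circ$ meets exactly the sides in $\Sigma(U)$, and $d^e$ meets all sides. If $\partial d$ meets $\partial o$, then $o,o^*\in\Sigma(U)$. Conversely, if $o,o^*\in\Sigma(U)$, then each of $d^\circ,d^e$ meets each of $o^\circ,o^e$, which is impossible when the two curves are disjoint. So every $M(o,d)$ depends only on $\Sigma(U)$.

Construct $d'\subset U'$ in the same way. Then $M(A,d)=M(A,d')$, so $U'$ meets whichever of $A^\circ,\partial A,A^e$ contains $z$. The lemma follows by symmetry.
\end{proof}

The next proof adapts the perturbation of an atom in \cite[Lemma~9]{Li}.

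\begin{lemma}\label{lem:dent}
$\F$ lines every disk $D$ with $\partial D\subseteq\partial A$.
\end{lemma}
\begin{proof}
Suppose that the union $K$ of the sides contained in $D$ does not cover $\partial D$. Since $K$ is closed, $\partial D\setminus K$ is infinite. Let $Z$ consist of one point from each nonempty set of the form $s^\circ\cap D^\circ$ or $\partial s\cap\partial D$, where $s$ is a side. Choose a point of $\partial D\setminus(K\cup Z)$ and a closed neighbourhood $O$ of it that misses $K$, $Z$, $\infty$, and every curve of $\F$ disjoint from $\partial D$. By the Schoenflies theorem we can push a short arc of $\partial D$ inwards, through a point outside the nowhere dense set $\partial A$. This gives a disk $D'\subset D$ that agrees with $D$ outside $O$ and has $\partial D'\not\subseteq\partial A$.

For each side $s$, the three statements $s\subseteq D$, $s^\circ\cap D^\circ\ne\varnothing$ and $\partial s\cap\partial D\ne\varnothing$ keep their truth values when $D$ is replaced by $D'$. So does $\infty\in D$. The simple regions $d,d'$ bounded by $\partial D,\partial D'$ thus have the same relation with every member of $\F$. But $\partial d\subseteq\partial A$ and $\partial d'\not\subseteq\partial A$, so $M(A,d)\ne M(A,d')$, a contradiction.
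\end{proof}

\begin{proposition}\label{prop:tame}
Every region that has a basis is tame.
\end{proposition}
\begin{proof}
The proof is given in the appendix.
\end{proof}

Proposition~\ref{prop:tame}, Lemma~\ref{lem:dent} and Lemma~\ref{lem:thin} give (B1), (B2) and (B3) respectively. This completes the proof of Theorem~\ref{thm:char}.

\begin{remark}
If $A$ is semi-algebraic, (B1) is automatic, and the test regions used to obtain (B2) and (B3) can be chosen semi-algebraic. For such $A$, restricting $d,d'$ in Definition~\ref{def:basis} to semi-algebraic regions therefore gives the same bases.
\end{remark}

\section{A Tree Formula for the Minimum Size of a Basis}

In this section $A$ is tame. We state the formula for $\mu(A)$, prove the lower bound, and then construct a basis that attains it.

\subsection{The Formula}

For a subtree $X$ of $T$, possibly a single node, let $\|X\|$ be the number of branched blocks among its nodes. We use the same notation for any set of nodes.

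\begin{definition}
A \emph{cluster} is a nonempty subtree of some $T_p$. In particular, every single node is a cluster. For clusters $R,R'$, let $\pi$ be a shortest path of $T$ that meets both; it is a single common node if they intersect. Put
\[
\delta(R,R')=\tfrac12\bigl(\|R\cup\pi\|+\|R'\cup\pi\|\bigr),
\qquad
\lambda(A)=\max_{R,R'}\,\lceil\delta(R,R')\rceil .
\]
\end{definition}

If no two branched blocks meet, a cluster contains at most one of them, and so the branched blocks of $R\cup\pi$ lie on a path. In that case $\lambda(A)$ is the largest number of branched blocks on a path of $T$.

\begin{theorem}\label{thm:min}
If $A$ is a tame region with $m$ faces and holes in total, then
\[
\mu(A)=m+\lambda(A).
\]
If $A$ is semi-algebraic, some basis of this size consists of semi-algebraic regions.
\end{theorem}

Both halves of the proof use the following weights. For a cluster $R$ and a cell $D$, put
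\[
w_R(D)=\begin{cases}
0&\text{if all nodes of $R$ are in } V_D,\\
1&\text{if $D$ is an edge of } R,\\
2&\text{if no node of $R$ is in } V_D.
\end{cases}
\]
For a set $N$ of cells, put $w_R(N)=\sum_{D\in N}w_R(D)$.

\subsection{The Lower Bound}

Let $\F$ be a basis. Call a curve of $\F$ \emph{atomic} if it is the boundary of a cell, and let $t$ be the number of non-atomic curves. Let $N$ be the set of cells whose boundaries are not curves of $\F$.

\begin{lemma}\label{lem:load}
$t\ge w_R(N)$ for every cluster $R$.
\end{lemma}
\begin{proof}
An atomic curve that serves a cell $D$ of a block $B$ lies in $B$, hence in $B\cap D=\partial D$, and so equals $\partial D$. The cells in $N$ are therefore served only by non-atomic curves. Each is served by at least two, since a Jordan curve that contains $\partial D$ equals $\partial D$.

Suppose that a curve $\sigma$ of $\F$ serves distinct cells $D,D'\in N$, of blocks $B,B'$. If $B=B'$, then $\sigma\subseteq D\cap D'\subseteq\partial D$, contrary to $D\in N$. So $B\ne B'$. As $D$ contains infinitely many points of $B'$, and $D'$ infinitely many of $B$,
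\begin{equation}\label{eq:face}
B'\subseteq D\quad\text{and}\quad B\subseteq D'.
\end{equation}
The subtree $T\setminus V_{D'}$ contains $B'$ but not $B$, so it lies in $V_D$. If $w_R(D')\ge1$, then $R$ meets this subtree, and thus $w_R(D)\le1$. Consequently, a curve that serves a cell of weight 2 in $N$ serves no other cell of positive weight in $N$.

Let $N_1$ be the set of cells of weight 1 in $N$. It remains to show that at least $|N_1|$ curves serve members of $N_1$. Choose $p$ with $R\subseteq T_p$. In a small neighbourhood of $p$, the graph $\partial A$ is a star of rays. A \emph{slot} is a cell $D\in N_1$ together with one of the two rays of $\partial D$ at $p$, so there are $2|N_1|$ slots. A curve through $p$ has two \emph{ends}, which are short subarcs leaving $p$. An end of $\sigma$ \emph{visits} a slot of $D$ if $\sigma$ serves $D$ and the end meets the ray in points that accumulate at $p$. By (B2), every slot is visited.

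If one curve serves distinct $D,D'\in N_1$, then by \eqref{eq:face} the connected set $D^*\setminus\{p\}$ misses $\partial D'$ and meets $D'^\circ$. So $D^*\cap D'^*=\{p\}$. Near $p$, the disks $D^*$ for the cells $D\in N_1$ served by $\sigma$ are thus sectors that meet only at $p$. An end of $\sigma$ avoids their interiors, so it stays in the closed sector between two consecutive ones. It therefore visits at most two slots.

If a slot is visited by only one end, that end contains an initial segment of the ray. It then coincides with the ray near $p$, and visits no other slot. Now let each slot share one unit equally among the ends that visit it. Each end receives at most one unit, so at least $2|N_1|$ ends visit slots. They belong to at least $|N_1|$ curves.
\end{proof}

\begin{proposition}\label{prop:lower}
$|\F|\ge m+\lambda(A)$.
\end{proposition}
\begin{proof}
Fix clusters $R,R'$ with path $\pi$, and put $u=(w_R+w_{R'})/2$. Let the \emph{cost} of a block be the number of atomic curves of $\F$ in it, plus the sum of $u(D)$ over its cells in $N$. By Lemma~\ref{lem:load}, the total cost is at most $|\F|$.

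If a block belongs to $R$, all its cells have $w_R\ge1$. Otherwise one of its cells has $w_R=0$ and the others have $w_R=2$. The same holds for $R'$. Hence $u(D)+u(D')\ge2$ for any two distinct cells of one block.

A simple block thus costs $1=f(B)-1$ if it is a curve of $\F$, and at least 2 if it is not. The cells of a branched block $B$ have distinct boundaries, so $B$ costs at least $\sum_D\min(1,u(D))$, summed over its cells. At most one term of this sum is less than 1. We claim that every term is at least
\[
\varepsilon(B)=\tfrac12\bigl([B\in R\cup\pi]+[B\in R'\cup\pi]\bigr),
\]
where a bracket is 1 if its statement holds and 0 otherwise. This follows from the previous paragraph, unless $R,R'$ are disjoint and $B\in\pi$. In that case $R$ and $R'$ cannot both meet $V_D$, since $\pi$ would then lie in $V_D$, which excludes $B$. So one of $w_R(D),w_{R'}(D)$ is 2, and $u(D)\ge1$.

A branched block therefore costs at least $f(B)-1+\varepsilon(B)$. Summing over the blocks and using Proposition~\ref{prop:count}, we get $|\F|\ge m+\delta(R,R')$. As $|\F|$ is an integer, the result follows.
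\end{proof}

\subsection{Constructing a Minimum Basis}

We root $T$ at a node $x$. Let $N_x$ contain, for each branched block $B\ne x$, the first edge of the path from $B$ to $x$, and put $t_x=\max_R w_R(N_x)$. The plan is to discard the atoms of the cells in $N_x$ and to line all these cells with $t_x$ new curves. First we choose the root.

\begin{lemma}\label{lem:root}
There is a node $x$ with $\|x\|+t_x\le\lambda(A)$.
\end{lemma}
\begin{proof}
For each node $x$, choose a cluster $R_x$ that attains $t_x$, and let $\rho_x$ be the shortest path from $x$ to $R_x$. The cell in $N_x$ of a branched block $B\ne x$ has weight 2 if $B\in\rho_x$, weight 1 if $B\in R_x\setminus\rho_x$, and weight 0 otherwise. Thus
\begin{equation}\label{eq:ecc}
\|x\|+t_x=\|R_x\setminus\rho_x\|+2\|\rho_x\setminus\{x\}\|+\|x\|.
\end{equation}
If $x\in R_x$ for some $x$, the right side is $\|R_x\|=\delta(R_x,R_x)$, and we are done.

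Otherwise let each node $x$ select the first edge of $\rho_x$. A tree has more nodes than edges, so some edge is selected by both its ends $x$ and $y$. Then $R_x$ lies beyond $y$, and $R_y$ lies beyond $x$. The nodes of the path between them are partitioned into $\rho_x\setminus\{x\}$ and $\rho_y\setminus\{y\}$. Adding \eqref{eq:ecc} for $x$ and for $y$ gives
\[
(\|x\|+t_x)+(\|y\|+t_y)=2\delta(R_x,R_y)+\|x\|+\|y\|\le2\lambda(A)+1,
\]
because only one of $x,y$ is a block. So one of the two integers on the left is at most $\lambda(A)$.
\end{proof}

Fix such a root, and from now on write $N=N_x$ and $t=t_x$. For distinct $D,D'\in N$, say that $D$ is \emph{above} $D'$, and $D'$ is \emph{below} $D$, if the edge $D$ lies on the path from the block of $D'$ to $x$. If $D$ is not above $D'$, the block of $D'$ belongs to $V_D$, and so $\partial D'\subseteq D$.

\begin{lemma}\label{lem:colour}
Each $D\in N$ can be given two distinct colours $a(D),b(D)\in\{1,\dots,t\}$ so that, for distinct $D,D'\in N$,
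\begin{itemize}
\item[(C1)] if $D$ is above $D'$, they have no colour in common;
\item[(C2)] if $\partial D$ meets $\partial D'$, then $a(D)\ne a(D')$.
\end{itemize}
\end{lemma}
\begin{proof}
For $p\in\partial A$, let $G_p=\{D\in N:p\in\partial D\}$, and let $J_p$ be the set of members of $N$ on the shortest path from $T_p$ to $x$. Every member of $J_p$ is above every member of $G_p$, and every cell above a member of $G_p$ is in $G_p\cup J_p$. For $D\in G_p$, let $i(D)$ be the number of members of $N$ above $D$, and $j_p(D)$ the number of members of $G_p$ below $D$. The clusters $T_p$ and $T_p\setminus V_D$ give
\begin{align}
2|J_p|+|G_p|&\le t,\label{eq:I1}\\
2i(D)+2+j_p(D)&\le t.\label{eq:I2}
\end{align}

We colour one set $G_p$ at a time. We maintain (C1) and (C2) among the coloured cells, and also that every cell above a coloured cell is coloured. If some $G_p$ has both coloured and uncoloured members, we process $p$. Otherwise we take an uncoloured cell $D$ with no uncoloured cell above it, and process a non-vertex point $p\in\partial D$, for which $G_p=\{D\}$. In both cases all of $J_p$ is already coloured.

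The members of $N$ belong to distinct blocks, so the graph that joins each point $p$ to the members of $G_p$ is a forest. In each of its trees, the processed points and the coloured cells form a connected set, and the second case starts a new tree. It follows that $G_p$ has at most one coloured member $D_0$, and that $p$ is the only point at which the boundary of an uncoloured member of $G_p$ can meet that of a coloured cell. If $D_0$ exists, the cells above it are exactly those of $J_p$. No coloured cell is below an uncoloured one.

We extend the colouring to $G_p$ in three steps.
\begin{itemize}
\item[1.] If $D_0$ exists, give the members of $G_p$ below it distinct $a$-colours that are not used on $J_p\cup\{D_0\}$. This is possible by \eqref{eq:I2} for $D_0$.
\item[2.] Give the remaining uncoloured members $a$-colours that are not used on $J_p$, keeping all $a$-colours in $G_p$ distinct. This is possible by \eqref{eq:I1}.
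\item[3.] Assign the missing $b$-colours from the top down. Choose $b(D)$ different from $a(D)$, from both colours of each cell above $D$, and from the $a$-colours of the members of $G_p$ below $D$. By \eqref{eq:I2}, at most $t-1$ colours are excluded.
\end{itemize}
The maintained properties are preserved, and each round colours at least one new cell.
\end{proof}

The next lemma turns each colour into a single curve.

\begin{lemma}\label{lem:thread}
Let $W$ be a domain, and let $\alpha_1,\dots,\alpha_k$ $(k\ge1)$ be pairwise disjoint closed PL arcs that miss $W$. Suppose that each endpoint is the start of a PL arc that otherwise lies in $W$. Then some PL Jordan curve in $W\cup\alpha_1\cup\dots\cup\alpha_k$ contains every $\alpha_i$.
\end{lemma}
\begin{proof}
Prolong the arcs slightly into $W$ at both ends, keeping them disjoint. Take a PL disk $E\subset W$. Since $W$ is a connected surface, a PL homeomorphism with compact support in $W$ moves the $2k$ new tips into $E^\circ$. Apply it, and cut each prolongation at its first point in $E$. We now have $k$ disjoint arcs that meet $E$ exactly in their endpoints. Identify $E$ piecewise linearly with a convex polygon that has these endpoints among its corners.

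While there are at least two arcs, some two endpoints that are consecutive on $\partial E$ belong to different arcs. Join them by a chord, merging the two arcs. This chord misses the convex hull of the remaining endpoints, and so misses all later chords. When one arc is left, join its two ends by a chord.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
By Proposition~\ref{prop:lower}, it suffices to construct a basis of size at most $m+\lambda(A)$. Colour $N$ as in Lemma~\ref{lem:colour}. For each $D\in N$, choose a closed arc $\beta_D$ in the interior of an edge of $\partial D$, and let $\alpha_D$ be the closure of $\partial D\setminus\beta_D$. Give $\alpha_D$ the colour $a(D)$ and $\beta_D$ the colour $b(D)$.

Fix a colour $i$ that is used, and let $N^{(i)}$ be the set of cells that carry it. The arcs of colour $i$ are pairwise disjoint, by (C2) and because $\beta_D$ meets no other block. By (C1), $\partial D'\subseteq D$ for all $D,D'\in N^{(i)}$. The open set
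\[
W_i=\Bigl(\bigcap_{D\in N^{(i)}}D^\circ\Bigr)\setminus\{\infty\}
\]
is connected, by (J) applied to the curves $\partial D$. An endpoint of an arc of colour $i$ is a non-vertex point of one $\partial D$, and is interior to all other members of $N^{(i)}$. So it can be reached from $W_i$ by a PL arc. Lemma~\ref{lem:thread} gives a Jordan curve $\sigma_i$ in the plane that contains all arcs of colour $i$ and lies in every member of $N^{(i)}$.

Let $\F$ consist of the simple regions bounded by the curves $\sigma_i$ and by the curves $\partial D$ for cells $D\notin N$. A cell $D\in N$ is lined by $\sigma_{a(D)}$ and $\sigma_{b(D)}$, and any other cell is lined by its own boundary. Lemma~\ref{lem:B3} gives (B3), so $\F$ is a basis.

Each block $B$ contributes $f(B)-1$ of the curves $\partial D$, with one more if $B=x$ is branched. Hence $|\F|\le m+\|x\|+t\le m+\lambda(A)$ by Proposition~\ref{prop:count} and Lemma~\ref{lem:root}. All the curves are PL, and so they are semi-algebraic when the triangulation is.
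\end{proof}

\begin{example}\label{ex:Ck}
The region $C_k$ of the introduction has $m=3k$. Its $k$ blocks are branched, pairwise disjoint, and adjacent in $T$ to the unbounded component. A path contains at most two of them, so $\mu(C_k)=3k+2$ for $k\ge2$. Take instead $k$ polygonal copies of $C$ whose outer disks meet only in one common point $p$. All $k$ blocks now lie in $T_p$, so $\lambda=k$ and $\mu=4k$.
\end{example}

\section{Further Discussion and Related Works}

We first return to the atoms, and then discuss other representations of complex regions.

\subsection{The Atom Model}

Theorem~\ref{thm:suff}, applied to two atom sets, gives \cite[Theorem~1]{Li}. The only atomic curve that serves a cell $D$ is $\partial D$, so deleting an atom violates (B2). This gives \cite[Theorem~2]{Li}. Theorem~\ref{thm:min} measures how far the atoms are from the optimum.

\begin{corollary}
Let $A$ be a tame region.
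\begin{itemize}
\item[(1)] $|\atom(A)|\le\frac43\mu(A)$, and no smaller constant works for all semi-algebraic regions.
\item[(2)] $\atom(A)$ is a basis of minimum size iff the branched blocks all lie on one path of $T$ or all pass through one point.
\item[(3)] If there is no branched block, $\atom(A)$ is the only basis of minimum size. This holds in particular if $A^\circ$ or $A^e$ is connected.
\end{itemize}
\end{corollary}
\begin{proof}
(1) We have $\mu(A)\ge m$ and $|\atom(A)|\le 4m/3$. For $C_k$ the ratio is $4k/(3k+2)$ when $k\ge2$.

(2) The atom set has minimum size iff $\lambda(A)=h$. Either condition implies this: take for $R,R'$ the two ends of the path, or take $R=R'=T_p$. Conversely, if $\lceil\delta(R,R')\rceil=h$, then one of the two unions, say $R\cup\pi$, contains all branched blocks, and the other omits at most one. If $R$ meets $R'$, all branched blocks are in $R$, and so pass through one point. If not, $R\setminus\pi$ contains at most one branched block, and $\pi$ extends within $R$ to a path through all of them.

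(3) In the proof of Proposition~\ref{prop:lower}, each of the $m$ blocks costs at least 1, and at least 2 unless it is a curve of $\F$. So a basis of size $m$ consists of the atoms. The last assertion follows from the proof of Proposition~\ref{prop:count}.
\end{proof}

Li's \emph{link graph} \cite[Section~5]{Li} joins two components when their boundaries share an arc. Apart from directions and parallel edges, it is the plane dual of $\partial A$, and our block tree reflects the classical correspondence between the blocks of a plane graph and those of its dual \cite{Whitney}. The two regions in Example~\ref{ex:Ck} have isomorphic link graphs and isomorphic block trees. For $k\ge3$ their values of $\mu$ differ. So neither graph alone determines $\mu$, and the formula must take touching points into account, as the subtrees $T_p$ do. The choice of the root in Lemma~\ref{lem:root} is modelled on the classical argument relating the radius and the diameter of a tree.

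\subsection{Related Works on Complex Regions}

Several models describe a region or a scene by simple pieces. They include the tree of Worboys and Bofakos \cite{WB}, the maptree \cite{Wor}, and the scene notation of Lewis, Dube and Egenhofer \cite{LDE}. Zhang and Z.~Li \cite{ZL} give a unique representation of regular open semi-analytic plane sets with bounded boundary by oriented Jordan curves, and use it for Boolean operations. These works aim at faithful or canonical descriptions. A basis only has to determine relations, and the savings in Theorem~\ref{thm:min} come from curves that leave the boundary and run along several blocks.

Another line of work classifies or refines the relations themselves, for regions with holes \cite{ECF,Leng} or for general complex regions \cite{SB}. We keep the 9-intersection relation fixed. We know of no earlier lower bound that applies to arbitrary families of simple regions.

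\section{Conclusion}

We have determined which finite families of simple regions decide the 9-intersection relations of a bounded plane region. Such a family exists exactly when the boundary is a finite graph, and the smallest one then has $m+\lambda(A)$ members. The atoms are optimal exactly when the branched blocks lie on one path of the block tree or pass through one point, and they are always within a factor $4/3$ of the optimum.

Our bounds concern families that are fixed before the second region is known, and the proofs depend on plane topology. We leave open the number of relations that an adaptive procedure must inspect, and the corresponding minimum for solids in three dimensions.

\appendix
\section{Proof of Proposition~\ref{prop:tame}}

Let $\F$ be a basis of an arbitrary region $A$. For a component $c$ of $A$, call the components of $\Sp\setminus\overline c$ the \emph{gaps} of $c$. The boundary of a gap lies in $\partial c\subseteq\partial A$. Every other component of $A$ lies in a gap of $c$. Since $\partial A$ is nowhere dense, every gap contains a component of $A$.

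\medskip\noindent\emph{Step 1: every gap is bounded by a Jordan curve.}
Let $K$ be the union of the sides that miss $c$, and let $U$ be the component of $\Sp\setminus K$ that contains $c$. Then $\Sigma(U)=\Sigma(c)$. By Lemma~\ref{lem:thin}, $U$ misses $\partial A$. Hence $U=c$ and $\partial c\subseteq K$.

Let $H$ be a gap of $c$. Its boundary is connected, so it lies in one component $K_0$ of $K$. Being a connected union of finitely many disks, $K_0$ is a locally connected continuum. Let $W$ be the component of $\Sp\setminus K_0$ that contains $c$. It misses $\partial H$ and is not contained in $H$, so it misses $H$. Thus $H\subseteq\Sp\setminus\overline W\subseteq\Sp\setminus\overline c$, and $H$ is a component of $\Sp\setminus\overline W$. By Torhorst's theorem, $\overline W$ is locally connected. It has no cut point, because a domain stays connected when a point is removed. A second application of the theorem shows that $\partial H$ is a Jordan curve. In particular, $\overline H$ and $\Sp\setminus H$ are disks.

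\medskip\noindent\emph{Step 2: the closures of two distinct gaps $H,H'$ of $c$ share at most one point.}
Suppose they share distinct points $y,z$. Join $y$ to $z$ by an arc through $H$ and by an arc through $H'$. Together these form a Jordan curve $\gamma$ that misses $c$. The first arc cuts $H$ into two parts, which lie on different sides of $\gamma$. The two open arcs of $\partial H\setminus\{y,z\}$ therefore lie on different sides of $\gamma$. Both lie in $\overline c$, which contradicts the connectedness of $c$.

\medskip\noindent\emph{Step 3: $A$ has finitely many components.}
For a bounded component $c$, let $H_c$ be the gap containing $\infty$, and put $D_c=\Sp\setminus H_c$. By Lemma~\ref{lem:dent}, some curve of $\F$ serves $D_c$. It suffices to show that no curve $\sigma$ serves both $D_c$ and $D_{c'}$ for $c\ne c'$.

If $c'$ lies in a gap $H\ne H_c$ of $c$, then $\partial D_{c'}$, and hence $D_{c'}$, lies in the bounded disk $\overline H$. So $\sigma\cap\partial D_c\subseteq\overline H\cap\overline{H_c}$ is finite by Step~2, a contradiction. Thus $c'\subseteq H_c$, and likewise $c\subseteq H_{c'}$. The connected set $D_c^\circ$ then misses $\overline{c'}$ and contains $c$, so it lies in $H_{c'}$. The disks $D_c,D_{c'}$ therefore have disjoint interiors, and $\sigma\subseteq D_c\cap D_{c'}$ must be the boundary of both. This is impossible, since both are bounded.

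\medskip\noindent\emph{Step 4: $\partial A$ is a finite graph.}
By Step~3 there are finitely many gaps in all. Moreover, each point of $\partial A$ lies in the closures of two different components, and hence on the boundary of a gap. So $\partial A$ is a union of finitely many Jordan curves. Add these curves one at a time. Suppose that the union $\Gamma$ so far is a finite graph, and let $\gamma$ be the next curve. Either $\gamma$ misses $\Gamma$, or $\gamma\setminus\Gamma$ consists of disjoint open arcs with ends in $\Gamma$. Adding one such arc either joins two connected pieces of the graph or creates a new complementary domain. If there were infinitely many arcs, $\partial A$ would contain finite graphs with arbitrarily many complementary domains. Each of these domains contains a component of $A$, contrary to Step~3. Hence $\Gamma\cup\gamma$ is a finite graph, and by induction so is $\partial A$. \qed

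\end{document}
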